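# Can Multi-objective Bandits Have Both Low Regret and Predictable Outcomes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Xu showed that a stochastic bandit with $K$ arms and $d$ objectives admits Pareto regret $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest objective-wise gap. Their experiments suggested that fairness may hide a difficulty that scalar bandits lack. We identify such a difficulty and determine its size. Any policy with this regret guarantee has, on some instance, a max-min fairness regret whose standard deviation across runs is nearly linear in $T$. With one objective, that standard deviation can be logarithmic. More generally, suppose Pareto regret must be at most $R$ whenever $g^\dagger\ge g$. For $R$ from the logarithmic scale up to order $\sqrt T$, the smallest worst-case standard deviation of cumulative welfare is
$$\Theta\Big(\frac{T\log\min\{K,d\}}{\sqrt{gR}}\Big),$$
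with universal constants. The trade-off then jumps. For fixed $K,d,g$, the standard deviation is still $\Omega(T^{3/4})$ at $R=c\sqrt{KT}$, and it is $\widetilde\Theta(\sqrt T)$ at $R=20\sqrt{KT\log(dT)}$. We give a matching policy on each side of the jump.

## 1 Introduction

In a multi-objective bandit, each pull returns a vector of rewards, and Pareto regret charges the learner for its distance from the Pareto front [1]. Guan and Xu [2] proved that one well-separated objective makes this regret logarithmic. Their policy certifies the best arm of some objective and commits to it. They conclude that, as measured by Pareto regret, several objectives are no harder than one.

In a scalar bandit, small regret also tells us what the learner will earn. With several objectives it need not, because different Pareto-optimal arms give very different rewards. The experiments of [2] hint at a problem. In five of their six benchmark groups, the committing policy has the widest spread in fairness regret of all methods tested. Those figures pool several instances, so they are only suggestive. One might also expect an easy repair: certify several arms and mix them. This raises the following question.

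> *Can the guarantee of Guan and Xu be strengthened so that independent runs on the same instance have nearly the same outcome? If not, how much Pareto regret does predictability cost?*

**Mixing gains only a factor of order $\sqrt{\log T}$, and polynomial gains require polynomial regret.** The table gives the optimal worst-case standard deviation of cumulative welfare, for fixed $K\ge4$, $d$ and $g\le1/8$.

| Pareto regret allowed when $g^\dagger\ge g$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $C\log T$, with $C$ large | $O(\log T)$ | $\Theta(T/\sqrt{\log T})$ |
| $T^\alpha$, $0<\alpha<1/2$ | $O(\log T)$ | $\Theta(T^{1-\alpha/2})$ |
| $T^\alpha$, $1/2<\alpha<1$ | $O(\log T)$ | $\widetilde\Theta(\sqrt T)$ |

The obstruction comes from dominated arms. A low-regret learner must avoid any part of the front where several arms are nearly tied. Its outcome therefore depends on how far certain dominated arms lie behind the front. Measuring those distances costs regret, and the measurement error is carried through the whole horizon.

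The closest earlier result is the trade-off of Chen and Lu [3] between scalar regret and the variability of pull counts. Their instability arises between nearly equal arms and disappears when a gap is promised. Ours persists under a gap and concerns the rewards themselves. Appendix A.1 discusses related work.

## 2 Problem Formulation

An instance $\nu$ assigns to each arm $a\in[K]$ a distribution on $[0,1]^d$ with mean $\mu_a$. In round $t\le T$, a possibly randomized policy picks $A_t$ and observes an independent draw from that arm. Coordinates of one draw may be dependent. Let $N_a$ be the total number of pulls of $a$.

We assume $T\ge K\ge2$, and $d\ge2$ unless stated otherwise. We write $D=\min\{K,d\}$. The letters $c,C$ denote positive universal constants.

### 2.1 Pareto Regret and Objective-Wise Gaps

The deficit of arm $a$ in objective $j$ is $\Delta_a^{(j)}=\max_b\mu_b^{(j)}-\mu_a^{(j)}$. The Pareto gap and Pareto regret of [1, 2] are
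$$\Delta_a^{\rm P}=\max_b\min_j\big(\mu_b^{(j)}-\mu_a^{(j)}\big),\qquad R_T^{\rm P}=\sum_{t=1}^T\Delta^{\rm P}_{A_t}.$$
Note that $0\le\Delta_a^{\rm P}\le\min_j\Delta_a^{(j)}$.

Let $g_j$ be the difference between the two largest means in objective $j$, which is zero under a tie. Put $g^\dagger=\max_jg_j$, and let $\mathcal E_g$ be the class of instances with $g^\dagger\ge g$.

The policy of [2] satisfies
$$\mathbb E R_T^{\rm P}\le K+64K\log T/g^\dagger+2KdT^{-2}.\tag{1}$$
The proof of (1) shows more. With probability at least $1-2KdT^{-3}$, all but $K+32K\log T/(g^\dagger)^2$ pulls go to a single arm, which uniquely maximizes some objective.

### 2.2 Welfare and Its Variability

A *welfare function* is a map $\phi:[0,1]^d\to[0,1]$ that is 1-Lipschitz for $\|\cdot\|_\infty$. Examples are single objectives, weighted averages and the minimum coordinate.

**Definition (Welfare variability).** For a policy $\pi$ and an instance $\nu$, let
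$$S_T(\pi,\nu)=\sup_\phi\ \operatorname{sd}\Big(\sum_{t=1}^T\phi(\mu_{A_t})\Big).$$

The fairness regret reported in [2] is
$$F_T=\sum_{t=1}^T\Big(\max_a\min_j\mu_a^{(j)}-\min_j\mu_{A_t}^{(j)}\Big),$$
so $\operatorname{sd}(F_T)\le S_T$.

**Objective.** Call a policy *$R$-efficient* if $\mathbb ER_T^{\rm P}\le R$ on every instance in $\mathcal E_g$. We seek
$$S^\star(R)=\inf_{\pi\ R\text{-efficient}}\ \sup_{\nu\in\mathcal E_g}S_T(\pi,\nu),$$
with $\inf\emptyset=\infty$. Policies may know $K,d,T,g$ and $R$.

When $d=1$, only one arm can be correctly certified. The policy of [2] then attains (1) together with $S_T=O(K\log T/g^2)$.

## 3 Methodology: Soft Certification and Perturbed Scalarization

**Soft certification.** The first policy replaces a yes-or-no certificate by continuous weights. For $x\in\mathbb R^{K\times d}$, the *margin* of row $a$ in column $j$ is $x_{aj}-\max_{b\ne a}x_{bj}$. Put $\lambda=\log(Kd)$ and $p=\log(D+1)$, so that $1<p\le\lambda$. Define
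$$\omega_{ajb}=e^{-\lambda\min\{x_{aj}-x_{bj},\,4\}},\qquad Z_{aj}=\sum_{b\ne a}\omega_{ajb},\qquad H_{aj}=\max\{e^\lambda,Z_{aj}^{-1}\},\qquad H_a=\sum_jH_{aj},$$
$$q_a=\big(e^{-2p}H_a^{p/\lambda}-1\big)_+,\qquad Q=\max\Big\{D,\sum_aq_a\Big\},\qquad f_a(x)=q_a/Q.$$
The vector $f(x)$ is nonnegative and has total mass at most one.

We also measure the sensitivity of $f$ to each entry. Put $\pi_{ajb}=\omega_{ajb}/Z_{aj}$ for $b\ne a$, and $\pi_{aja}=1$. If column $j$ has a unique maximizer $a$, let
$$c_{bj}(x)=\frac{q_a+1}{Q}\cdot\frac{H_{aj}}{H_a}\cdot\pi_{ajb}.$$
Otherwise let $c_{bj}(x)=0$. Write $c_b=\sum_jc_{bj}$.

A *block* at stage $s$ is $2^s$ times the average of $L4^s$ fresh reward vectors from one arm.

**Algorithm 1: Soft certification, with integer parameter $L$.** All arms start active. In every matrix, the rows of inactive arms are filled with $-4$. For $s=0,1,\dots$, until the horizon is reached:

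1. Draw one *pilot* block from each active arm, forming a matrix $\tilde x$.
2. Draw $r_b=1+\lfloor Kc_b(\tilde x)\rfloor$ *main* blocks from each active arm $b$.
3. If some margin of $\tilde x$ is at least 5, end exploration.
4. Otherwise, deactivate each $b$ with $\tilde x_{bj}\le\max_a\tilde x_{aj}-5$ for all $j$.

In each round after exploration, visit the stages in increasing order. At stage $s$, form $x$ by choosing uniformly one main block of each arm that was then active. Play $a$ with probability $f_a(x)$, and move to the next stage with the remaining probability. If no stage selects an arm, play arm 1.

**Perturbed scalarization.** The second policy uses a fresh increasing score in each round. Let $J=\lceil\log_2T\rceil$ and $\Lambda=2\log(dT)$. For $r\in[J]$ and $i\in[2^r]$, define the trapezoid
$$B_{ri}(u)=\Big(2^{-r}-\operatorname{dist}\big(u,[(i-1)2^{-r},i2^{-r}]\big)\Big)_+.$$
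Let the $\eta_{jri}$ be independent copies of $\min\{\mathrm{Exp}(1),\Lambda\}$, and set
$$\Psi(z)=\frac1d\sum_{j=1}^d\Big(2z_j+\frac1{J\Lambda}\sum_{r,i}\eta_{jri}B_{ri}(z_j)\Big).$$

**Algorithm 2: Perturbed-scalarization UCB.** Pull each arm once. In each later round $t$:

1. Let $\beta_a=\sqrt{\Lambda/N_a(t-1)}$, where $N_a(t-1)$ counts the earlier pulls of $a$.
2. Let $U_a=\min\{\hat\mu_a+\beta_a\mathbf 1,\mathbf 1\}$ coordinatewise, where $\hat\mu_a$ is the empirical mean.
3. Draw an independent copy $\Psi_t$ of $\Psi$. Play $A_t=\arg\max_a\Psi_t(U_a)$, breaking ties by index.

**Remark (Relation to known methods).** Algorithm 1 retains the objective-wise certificates of [2]. It adds a pilot-based allocation in the spirit of Neyman [4] and a multi-sample U-statistic [5]. Algorithm 2 follows the random-scalarization scheme of [6]. Its new ingredient is the multiscale perturbation, which makes near-ties between distant reward vectors unlikely.

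## 4 Theoretical Analyses

The following theorem summarizes the trade-off. All proofs are in Appendix A.3.

**Theorem 1 (Regret–variability frontier).** Let $K\ge4$, $d\ge2$ and $0<g\le1/8$.

(a) If $CK(\log T+\log^3(Kd))/g\le R\le c\sqrt T$, then
$$c\,\frac{T\log D}{\sqrt{gR}}\le S^\star(R)\le C\,\frac{T\log D}{\sqrt{gR}}.$$

(b) If $0<R\le c\sqrt{KT}$, then $S^\star(R)\ge cT/\sqrt{gR}$.

(c) If $20\sqrt{KT\log(dT)}\le R\le T/16$, then
$$c\sqrt T\le S^\star(R)\le Cd^2\sqrt{KT}\log^{7/2}(dT).$$

Parts (b) and (c) locate the jump within a factor $O(\sqrt{\log(dT)})$ in $R$. We do not determine the behavior inside this window, or the optimal dependence on $K$ and $d$ in (c).

### 4.1 Lower Bound Analysis

Throughout this subsection, $K\ge4$, $0<g\le1/8$ and $R>0$.

Fix an integer $2\le m\le\min\{d,K/2\}$. Partition the arms into clusters $\mathcal C_1,\dots,\mathcal C_m$, each of size at least $\lfloor K/m\rfloor$. Each cluster has one *leader*, and its other arms are *shadows*. With $e_i$ the standard basis vectors, put $v_i=\frac14(\mathbf 1-e_1+e_i)$. An arm $a\in\mathcal C_i$ with offset $\theta_a\in[-\frac18,\frac18]$ pays
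$$v_i+\tfrac12\zeta\mathbf 1,\qquad\zeta\sim\mathrm{Bernoulli}(\tfrac12+2\theta_a).$$
Its mean is $v_i+(\frac14+\theta_a)\mathbf 1$. As in the lower bound of [2], all coordinates share one random bit.

For $y\in[0,1]^m$, the instance $\nu_y$ gives offset $0$ to leaders and offset $-gy_i^2$ to the shadows in $\mathcal C_i$. We have $v_i^{(i)}-v_{i'}^{(i)}=\frac14$ for $i'\ne i$. Hence $g_i=gy_i^2$, leaders have Pareto gap zero, and the shadows in $\mathcal C_i$ have Pareto gap $gy_i^2$. In particular,
$$\nu_y\in\mathcal E_g\quad\text{for all }y\in\mathcal Y:=\{y\in[0,1]^m:\max_iy_i=1\}.$$

**Theorem 2 (Fairness regret is large and unpredictable).** Let $m=2$ and $R\le\sqrt{KT}/3200$. Every $R$-efficient policy has $\mathbb EF_T\ge T/5$ on $\nu_{(0,1)}$. Moreover, the average of $\operatorname{sd}_{\nu_y}(F_T)$ over the two segments forming $\mathcal Y$ is at least
$$\frac{T}{100\sqrt{gR}}.$$

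This family depends on neither the policy nor $T$. On it, $F_T$ also equals the ordinary regret in objective 1.

**Corollary 3 (Commitment gives linear variability).** In the setting of Theorem 2, suppose that on every instance in $\mathcal E_g$, with probability at least $0.9$, some arm receives at least $0.9T$ pulls. Then $\operatorname{sd}(F_T)\ge T/12$ on some instance in $\mathcal E_g$. For fixed $K,d,g$ and large $T$, this applies to the policy of [2].

Additional objectives increase the lower bound.

**Theorem 4 (Dependence on the number of objectives).** Let $2\le m\le\min\{d,K/2\}$, and suppose that
$$R\le\tfrac1{1100}\sqrt{KT/m^3}.\tag{2}$$
Then every $R$-efficient policy satisfies
$$\sup_{y\in\mathcal Y}S_T(\pi,\nu_y)\ge\frac{T\log m}{1920\sqrt{gR}}.$$

**Proposition 5 (Square-root floor).** If $R\le T/16$, then $S^\star(R)\ge\sqrt T/40$.

All these lower bounds use only nondecreasing welfare functions.

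### 4.2 Upper Bound Analysis

Neither algorithm needs to know $g^\dagger$.

**Theorem 6 (Soft certification).** Let $L\ge100(\log T+\log^3(Kd))$. On every instance with $g^\dagger>0$, Algorithm 1 satisfies
$$\mathbb ER_T^{\rm P}\le\frac{1600KL}{g^\dagger},\qquad S_T\le C\Big(\frac{T\log D}{\sqrt{KL}}+\frac{KL}{(g^\dagger)^2}\Big).$$

For large $T$, the smallest admissible $L$ preserves the order of (1). It reduces the variability from order $T$ to order $T\log D/\sqrt{K\log T}$. Theorem 1(a) shows that only the constant can be improved further.

**Theorem 7 (Perturbed scalarization).** On every instance, including those with $g^\dagger=0$, Algorithm 2 satisfies
$$\mathbb ER_T^{\rm P}\le20\sqrt{KT\log(dT)},\qquad S_T\le Cd^2\sqrt{KT}\log^{7/2}(dT).$$

**Remark (Comparison with balanced sampling).** Xu [7] obtains logarithmic Pareto regret together with a nearly uniform allocation over the Pareto set. The constants there depend on a separation margin of the whole instance, which can be arbitrarily small in $\mathcal E_g$. By Theorem 2, a logarithmic regret bound whose constants depend only on $K,d,g^\dagger$ forces variability $\Omega(T/\sqrt{\log T})$.

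**Proof Intuition.** The lower bound has three steps.

▶ Playing an apparently tied cluster for a constant fraction of the horizon risks regret of order $\sqrt T$. The expected allocation must therefore move between clusters as $y$ varies.

▶ Only shadows reveal $y$, so the total Fisher information is $O(gR)$.

▶ By the Cramér–Rao argument, moving an expectation by order $T$ then requires standard deviation $\Omega(T/\sqrt{gR})$.

The first step fails once the learner can afford to play tied clusters, which explains the jump.

Algorithm 1 gains its factor $\sqrt K$ by sampling most where $f$ is most sensitive. A random sample allocation would normally introduce a random bias. Averaging $f$ over blocks of fixed length makes the conditional mean independent of that allocation. Algorithm 2 tracks an oracle whose choices are independent across rounds.

## A Technical Appendices

Appendix A.1 covers related work, A.2 states the lemmas, and A.3 contains the proofs.

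### A.1 Related Work

**Multi-objective Bandits.** Pareto regret was introduced in [1]. Its relation to single objectives is studied in [2] for stochastic rewards and in [8, 9] for adversarial rewards. Xu [7] bounds the mean and variance of an imbalance measure on each separated instance. Our question concerns guarantees that hold uniformly over $\mathcal E_g$.

**Instability and Replicability.** Chen and Lu [3] show that, for scalar policies with sublinear regret, the product of worst-case regret and worst-case standard deviation of pull counts is $\Omega(T^{3/2})$. That trade-off is studied further in [10]. We borrow from [3] the principle that a sensitive expected allocation forces variability. Replicable bandits [11] instead ask for identical actions in runs that share a random seed. Our runs share no randomness.

**Smooth Selection.** Epasto et al. [12] prove that the optimal $\ell_\infty\to\ell_1$ Lipschitz constant of an approximate maximum over $m$ items has order $\log m$. The same phenomenon underlies our factor $\log D$. We prove the statistical version needed here directly. Lemma 12 uses memoryless perturbations as in [13] and a winner-gap argument as in [14]. Lemma 8 adapts the usual minimax change of measure [15].

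### A.2 Additional Theoretical Results

The first two lemmas concern an $R$-efficient policy on the instances $\nu_y$. Let $M_i$ count the pulls of $\mathcal C_i$, and let $n_i$ count the pulls of its shadows. Put $w_i(y)=\mathbb E_yM_i/T$. There are finitely many histories. Their probabilities $P_y$ are polynomials in $y$, with support independent of $y$, so we may differentiate expectations freely.

**Lemma 8 (Tied clusters are avoided).** Assume (2). If $y\in\mathcal Y$ and $y_i=0$, then $w_i(y)\le1/(12m)$.

**Lemma 9 (Regret limits information).** For $y\in\mathcal Y$, the scores $\sigma_i=\partial_{y_i}\log P_y$ are centered and uncorrelated, and $\sum_i\mathbb E_y\sigma_i^2\le100gR$.

The next two lemmas concern Algorithm 1. Call row $b$ *deep* in $x$ if $x_{bj}\le\max_ax_{aj}-4$ for every $j$.

**Lemma 10 (Properties of the soft certificate).**

(i) If $f_a(x)>0$, then row $a$ has a margin greater than 1.

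(ii) If some margin is at least 4, then $\sum_af_a(x)=1$.

(iii) If two matrices differ only in rows that are deep in both, they have the same $f$ and the same $c_{bj}$.

(iv) We have $\sum_bc_b(x)\le4$. If all entries of $x'$ and $x''$ are within $1/(2\lambda)$ of those of $x$, then
$$\|f(x')-f(x'')\|_1\le4e^6p\sum_{b,j}c_{bj}(x)\,|x'_{bj}-x''_{bj}|.$$

**Lemma 11 (Variance of one stage).** Run steps 1 and 2 of stage $s$ with all arms active. Let $\bar f_s$ be the average of $f$ over all matrices formed from one main block per arm. If $L\ge100\lambda^3$, then for every $u\in[0,1]^K$,
$$\operatorname{Var}(u^\top\bar f_s)\le\frac{Cp^2}{KL}.$$

The last lemma concerns Algorithm 2. Let $a_t^\star=\arg\max_a\Psi_t(\mu_a)$, with ties broken by index. Let $G_t$ be the event that, in round $t$, $\mu_a\le U_a\le\mu_a+2\beta_a\mathbf 1$ coordinatewise for all $a$. This event is determined by the history before round $t$. Write $\mathbb E_t$ for expectation given that history.

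**Lemma 12 (Tracking the oracle).** Let $\kappa=26d^2J^2\Lambda$. On $G_t$,
$$\Delta^{\rm P}_{A_t}\le6\beta_{A_t},\qquad\mathbb E_t\|\mu_{A_t}-\mu_{a_t^\star}\|_\infty\le\kappa\,\mathbb E_t\beta_{A_t}+6/T.$$

### A.3 Proofs

Besides Hoeffding's inequality, we use three standard facts [15, 16].

- If two instances differ only in arm $a$, the KL divergence between their histories is $\mathbb EN_a$, under the first instance, times the divergence for that arm.
- For bounded $h$, we have $\mathbb E_Ph\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^h$.
- (Efron–Stein.) If $V$ is a function of independent inputs and $V^{(i)}$ results from resampling input $i$, then $\operatorname{Var}V\le\frac12\sum_i\mathbb E(V-V^{(i)})^2$.

#### A.3.1 Proof of Lemma 8

Let $k=|\mathcal C_i|$, so that $k\ge\max\{2,K/(2m)\}$. Put $\epsilon=\frac18\sqrt{k/T}\le\frac18$. For $a\in\mathcal C_i$, raise the offset of $a$ from $0$ to $\epsilon$, and call the resulting law of the history $P^a$.

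Some $i'\ne i$ has $y_{i'}=1$. After the change, objective $i'$ has gap at least $\min\{g,\frac14-\epsilon\}=g$, so the new instance lies in $\mathcal E_g$. The other arms of $\mathcal C_i$ now have Pareto gap at least $\epsilon$. Thus $h_a=(M_i-N_a)/T\in[0,1]$ satisfies $\mathbb E^ah_a\le R/(\epsilon T)$. Also,
$$\mathrm{KL}(P_y\|P^a)=-\tfrac12\log(1-16\epsilon^2)\,\mathbb E_yN_a\le16\epsilon^2\,\mathbb E_yN_a=\frac{k}{4T}\mathbb E_yN_a.$$
Since $e^h\le1+2h$ on $[0,1]$,
$$\mathbb E_yh_a\le\frac{k}{4T}\mathbb E_yN_a+\frac{2R}{\epsilon T}.$$
Averaging over $a\in\mathcal C_i$ gives $(1-1/k)w_i\le w_i/4+2R/(\epsilon T)$. Therefore
$$w_i\le\frac{64R}{\sqrt{kT}}\le\frac{64\sqrt2}{1100\,m}\le\frac1{12m}.\qquad\square$$

#### A.3.2 Proof of Lemma 9

A shadow in $\mathcal C_i$ has success probability $\vartheta_i=\frac12-2gy_i^2\in[\frac14,\frac12]$. The policy's decision rules do not depend on $y$. Writing $\zeta_t$ for the bit observed in round $t$, we get
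$$\sigma_i=-4gy_i\sum_t\mathbf 1\{A_t\text{ is a shadow in }\mathcal C_i\}\frac{\zeta_t-\vartheta_i}{\vartheta_i(1-\vartheta_i)}.$$
The summands are martingale differences, and at most one cluster contributes in each round. So the scores are centered and uncorrelated, and
$$\sum_i\mathbb E_y\sigma_i^2=\sum_i\frac{16g^2y_i^2\,\mathbb E_yn_i}{\vartheta_i(1-\vartheta_i)}\le\frac{256g}{3}\sum_igy_i^2\,\mathbb E_yn_i.$$
The last sum is $\mathbb E_yR_T^{\rm P}\le R$. $\square$

#### A.3.3 Proofs of Theorem 2 and Corollary 3

Coordinate 1 is a smallest coordinate of every mean vector. It equals $\frac12$ for the first leader and $\frac14$ for the second. Hence
$$F_T=\tfrac14M_2+R_T^{\rm P}=\tfrac14M_2+\sum_igy_i^2n_i.$$
Put $\Phi(y)=\mathbb E_yF_T$. Condition (2) holds with $m=2$, and $R\le T/3200$. Lemma 8 gives
$$\Phi(0,1)\ge\frac{23T}{96}\ge\frac T5,\qquad\Phi(1,0)\le\frac T{96}+\frac T{3200}.$$

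Differentiation gives $\partial_i\Phi=\operatorname{Cov}_y(F_T,\sigma_i)+2gy_i\mathbb E_yn_i$. On $\mathcal Y$, we have $gy_i^2\mathbb E_yn_i\le R$ and $\mathbb E_yn_i\le T$, so $gy_i\mathbb E_yn_i\le\sqrt{gRT}\le T/160$. By Lemma 9 and Cauchy–Schwarz,
$$|\partial_i\Phi|\le10\sqrt{gR}\,\operatorname{sd}_y(F_T)+T/80.$$
Integrate along $(0,1)\to(1,1)\to(1,0)$, a path of length 2. If $\bar s$ is the average standard deviation along it, then
$$20\sqrt{gR}\,\bar s\ge\Big(\frac{22}{96}-\frac1{3200}-\frac1{40}\Big)T\ge\frac T5.$$
This proves the theorem.

For the corollary, continuity gives $y\in\mathcal Y$ with $\Phi(y)=T/8$. By the hypothesis and Markov's inequality, with probability at least $0.8$ we have both $M_2\notin(0.1T,0.9T)$ and $R_T^{\rm P}\le T/320$. On this event $|F_T-T/8|\ge0.096T$. Thus $\operatorname{sd}(F_T)\ge0.096\sqrt{0.8}\,T\ge T/12$. The facts quoted in Section 2.1 verify the hypotheses for the policy of [2]. $\square$

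#### A.3.4 Proof of Theorem 4

Let $S=\sup_{y\in\mathcal Y}S_T(\pi,\nu_y)$.

**Variability bounds the divergence of $w$.** For nonempty $I\subseteq[m]$, define
$$\phi_I(z)=\max_{i\in I}\min\big\{\tfrac18,(z_i-v_i^{(i)})_+\big\}.$$
Under $\nu_y$, this welfare function equals $\frac18$ on the means of arms in $\bigcup_{i\in I}\mathcal C_i$, and zero on all other means. Hence $\operatorname{sd}(\sum_{i\in I}M_i)\le8S$ on $\mathcal Y$. Since $\sum_iM_i=T$, every sign vector $\varepsilon$ satisfies $\operatorname{sd}(\sum_i\varepsilon_iM_i)\le16S$.

Now take independent uniform signs. For $y\in\mathcal Y$ and any $I\subseteq[m]$, Lemma 9 yields
$$T\sum_{i\in I}\partial_iw_i=\sum_{i\in I}\operatorname{Cov}_y(M_i,\sigma_i)=\mathbb E_\varepsilon\operatorname{Cov}_y\Big(\sum_{i=1}^m\varepsilon_iM_i,\sum_{i\in I}\varepsilon_i\sigma_i\Big)\le160S\sqrt{gR}.\tag{3}$$

**The divergence is large on average.** Draw the $y_i$ independently as $\min\{1,\mathrm{Exp}(1)/\log m\}$, so that $\Pr(y_i=1)=1/m$. For any polynomial $h$,
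$$\mathbb E\big[h'(y_i)\mathbf 1\{y_i<1\}\big]=\log m\int_0^1h'(u)\,m^{-u}\,du=\log m\,\big(\mathbb Eh(y_i)-h(0)\big).$$
Let $\Gamma_i$ be the event that some coordinate other than $i$ equals 1. It is independent of $y_i$. Apply the identity conditionally on the other coordinates, and sum over $i$:
$$\mathbb E\Big[\mathbf 1\{y\in\mathcal Y\}\sum_{i:y_i<1}\partial_iw_i\Big]=\log m\sum_i\mathbb E\Big[\mathbf 1_{\Gamma_i}\big(w_i(y)-w_i(y|_{y_i=0})\big)\Big].\tag{4}$$

Exactly two coordinates equal 1 with probability $\frac12(1-1/m)^{m-1}\ge\frac16$. In that case every $\Gamma_i$ occurs. Since $\sum_iw_i=1$, the terms $w_i(y)$ contribute at least $\frac16$ to the sum on the right. By Lemma 8, the subtracted terms total at most $\frac1{12}$.

So (4) is at least $(\log m)/12$. By (3), it is at most $160S\sqrt{gR}/T$. $\square$

#### A.3.5 Proof of Proposition 5

Let arm $i\in\{1,2\}$ pay $\frac18e_i+\frac34\zeta\mathbf 1$ with $\zeta\sim\mathrm{Bernoulli}(\vartheta_i)$, and let all other arms pay zero. At $\vartheta_1=\vartheta_2=\frac14$, one of the two arms has at most $T/2$ expected pulls. By symmetry of the construction, suppose it is arm 1.

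Increase $\vartheta_1$ to $\frac34$. Throughout, $g_1\ge\frac18\ge g$. At the endpoint all other arms have Pareto gap at least $\frac14$, so $\mathbb EN_1\ge T-4R\ge3T/4$. At some intermediate point, therefore, $\partial_{\vartheta_1}\mathbb EN_1\ge T/2$.

This derivative is the covariance of $N_1$ with a score of variance at most $16T/3$. Hence $\operatorname{sd}(N_1)\ge\sqrt T/5$ there. The welfare function $\min\{\frac18,(z_1-\frac3{16})_+\}$ has cumulative value $N_1/8$. $\square$

#### A.3.6 Proof of Lemma 10

(i) If the margin of $a$ in column $j$ is at most 1, then $Z_{aj}\ge e^{-\lambda}$, so $H_{aj}=e^\lambda$. If this holds for all $j$, then $H_a=de^\lambda\le e^{2\lambda}$ and $q_a=0$.

(ii) A margin of at least 4 gives $Z_{aj}\le Ke^{-4\lambda}\le e^{-3\lambda}$. Then $q_a\ge e^p-1=D$, so $Q=\sum_bq_b$.

(iii) The two matrices have the same column maxima and maximizers. If $a$ does not maximize column $j$, then $H_{aj}=e^\lambda$ in both. If it does, then $\omega_{ajb}=e^{-4\lambda}$ in both for each altered row $b$. So every quantity entering $f$ and $c_{bj}$ agrees.

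(iv) We have $\sum_b\pi_{ajb}=2$ and $\sum_jH_{aj}/H_a=1$. At most $D$ rows uniquely maximize a column. Hence $\sum_bc_b\le2(\sum_aq_a+D)/Q\le4$.

Move along the segment from $x'$ to $x''$ with velocity $\xi=x''-x'$. All the quantities below are Lipschitz along it, and dots denote their almost-everywhere derivatives. Let $\mathcal P$ be the set of pairs $(a,j)$ with positive margin in $x$. Any other pair has margin at most $1/\lambda\le1$ on the segment, so its $H_{aj}$ is constant there. The chain rule gives
$$\frac{|\dot H_{aj}|}{H_{aj}}\le\lambda\sum_b\pi_{ajb}|\xi_{bj}|,\qquad|\dot q_a|\le\frac p\lambda(q_a+1)\frac{|\dot H_a|}{H_a},\qquad\|\dot f\|_1\le\frac2Q\sum_a|\dot q_a|.$$
Consequently,
$$\|\dot f\|_1\le2p\sum_{(a,j)\in\mathcal P}\sum_b\frac{q_a+1}{Q}\cdot\frac{H_{aj}}{H_a}\cdot\pi_{ajb}\,|\xi_{bj}|,\tag{5}$$
with coefficients evaluated at the current point $z$.

Between $x$ and $z$, each $\omega_{ajb}$ changes by a factor of at most $e$. The same follows for $Z_{aj}$, $H_{aj}$, $H_a$ and $q_a+1=\max\{1,e^{-2p}H_a^{p/\lambda}\}$. At most $D$ rows have $q_a(x)>0$, so $\sum_aq_a(x)\le e(\sum_aq_a(z)+D)$. This gives $Q(x)\le2eQ(z)$.

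The three factors in (5) thus exceed their values at $x$ by factors of at most $2e^2$, $e^2$ and $e^2$. Integrating proves the claim. $\square$

#### A.3.7 Proof of Lemma 11

Each coordinate of a block has variance at most $1/(4L)$. It deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2L\epsilon^2}$.

Put $h=u^\top f\in[0,1]$. Let $X$ consist of one fresh block per arm, and let $X^{(b)}$ be $X$ with row $b$ resampled. Define $I_b=\mathbb E(h(X)-h(X^{(b)}))^2$.

Given the pilot, every matrix in the average $\bar f_s$ has the law of $X$. The conditional mean of $u^\top\bar f_s$ is therefore the constant $\mathbb Eh(X)$. It suffices to bound the expected conditional variance.

Resampling one main block of arm $b$ alters a fraction $1/r_b$ of the averaged terms. By Jensen's inequality, the mean squared change is at most $I_b/r_b^2$. Efron–Stein gives
$$\operatorname{Var}(u^\top\bar f_s\mid\tilde x)\le\tfrac12\sum_bI_b/r_b.$$

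Call a block *accurate* if all its coordinates are within $1/(4\lambda)$ of their means. Any $K+1$ given blocks are all accurate except with probability at most $\delta=4Kd\,e^{-L/(8\lambda^2)}$. Fix a pilot whose blocks are accurate. Lemma 10(iv) and Minkowski's inequality give
$$I_b\le\delta+Cp^2\,\mathbb E\Big(\sum_jc_{bj}(\tilde x)\,|X_{bj}-X_{bj}^{(b)}|\Big)^2\le\delta+\frac{Cp^2c_b(\tilde x)^2}{L}.$$
Now use $r_b\ge\max\{1,Kc_b(\tilde x)\}$ and $\sum_bc_b\le4$. For other pilots, bound the conditional variance by 1. This yields
$$\operatorname{Var}(u^\top\bar f_s)\le\frac{Cp^2}{KL}+2K\delta.$$
Finally, write $L=\ell\lambda^3$ with $\ell\ge100$. Then
$$K^2L\delta\le4\ell e^{(6-\ell/8)\lambda}\le4\ell e^{6-\ell/8}\le1,$$
so $K\delta\le1/(KL)$. $\square$

#### A.3.8 Proof of Theorem 6

Both bounds are trivial if $g^\dagger<1/T$, so assume otherwise. Let $s^\star$ be the integer with $6\le2^{s^\star}g^\dagger<12$.

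**Good event.** For each arm and each stage $s\le s^\star$, generate in advance one pilot block and $5K$ main blocks, independently. The algorithm reads the blocks it needs. Let $\Omega$ be the event that every coordinate of these blocks is within $\frac14$ of its mean. Since $s^\star+1\le12T$,
$$\Pr(\Omega^c)\le144\,TK^2d\,e^{-L/8}\le T^{-2}.$$
Define $\bar f_s$ from these blocks as in Lemma 11, with all arms active. The following facts hold on $\Omega$.

1. An arm $b$ deactivated at stage $s$ has $2^s\Delta_b^{(j)}\ge4.5$ for every $j$. So maximizers of objectives remain active. At later stages, row $b$ is deep whether it contains a block or is filled with $-4$. By Lemma 10(iii), deactivation changes neither $f$ nor the numbers $r_a$ of active arms.

2. An arm active at stage $s\ge1$ survived stage $s-1$, so $2^{s-1}\Delta_b^{(j)}\le5.5$ for some $j$. Thus $\Delta_b^{\rm P}\le11\cdot2^{-s}$. This bound also holds for $s=0$.

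3. Exploration ends by stage $s^\star$, where the best arm of an objective with gap $g^\dagger$ has pilot margin at least $5.5$. At the stopping stage, every matrix of main blocks has a margin of at least 4. So $\bar f_s$ has mass one there.

4. If $f_a>0$ on a matrix of blocks, then $a$ uniquely maximizes some true objective, by Lemma 10(i). Also $\bar f_s=0$ for $s\le s^\star-5$, because all margins at those stages are at most $\frac{12}{32}+\frac12<1$.

**Regret.** Each stage uses at most $6K$ blocks. On $\Omega$, the exploration regret and the number $\tau$ of exploration rounds are at most
$$\sum_{s\le s^\star}66KL2^s\le\frac{1584KL}{g^\dagger}\qquad\text{and}\qquad\sum_{s\le s^\star}6KL4^s\le\frac{1152KL}{(g^\dagger)^2},$$
respectively. Later pulls cost nothing, by facts 3 and 4. The event $\Omega^c$ adds at most 1 to the expected regret.

**Variability.** Define, on the whole probability space,
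$$W=\sum_s\bar f_s\prod_{s'<s}(1-\mathbf 1^\top\bar f_{s'}),$$
where both indices range over the nonnegative integers in $[s^\star-4,s^\star]$. On $\Omega$, given the blocks, the pulls after exploration are independent with law $W$.

Fix a welfare function $\phi$ and put $u_a=\phi(\mu_a)$. The number $u^\top W\in[0,1]$ is a polynomial in at most ten variables $u^\top\bar f_s$ and $\mathbf 1^\top\bar f_s$. Its partial derivatives on the unit cube are bounded by 4. Comparing with its value at the means of these variables, Lemma 11 gives $\operatorname{sd}(u^\top W)\le Cp/\sqrt{KL}$.

Separating exploration, later pulls and $\Omega^c$, we also have
$$\Big\|\sum_tu_{A_t}-Tu^\top W\Big\|_{L^2}\le\frac{1152KL}{(g^\dagger)^2}+\frac{\sqrt T}2+1.$$
The theorem follows because $p\le2\log D$ and $\sqrt T\le\max\{T/\sqrt{KL},KL\}$. $\square$

#### A.3.9 Proof of Lemma 12

Condition on the history, assume $G_t$, and omit $t$.

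**Pareto gap.** At almost every point and for each $r$, at most one $B_{ri}$ has slope $1$, at most one has slope $-1$, and the rest are flat. So the slope of $\Psi$ in each coordinate lies in $[1/d,3/d]$. It follows that
$$\Psi(\mu_{a^\star})\le\Psi(U_{a^\star})\le\Psi(U_A)\le\Psi(\mu_A)+6\beta_A\le\Psi(\mu_{a^\star})+6\beta_A.\tag{6}$$
Some mean vector is coordinatewise at least $\mu_A+\Delta_A^{\rm P}\mathbf 1$. Hence $\Delta_A^{\rm P}\le\Psi(\mu_{a^\star})-\Psi(\mu_A)\le6\beta_A$.

**One coordinate and one scale.** Fix $b,j,r$, put $h=2^{-r}$, and let
$$E_{bjr}=\big\{A=b,\ |\mu_{a^\star}^{(j)}-U_b^{(j)}|\ge2h\big\}.$$
Choose $i$ with $U_b^{(j)}\in[(i-1)h,ih]$. Condition on all coefficients except $\eta=\eta_{jri}$.

The trapezoid $B_{ri}$ attains its maximum at $U_b^{(j)}$. So for every $z\in[0,1]^d$, the difference $\Psi(U_b)-\Psi(z)$ is affine and nondecreasing in $\eta$. Its slope is exactly $h/(dJ\Lambda)$ when $|z_j-U_b^{(j)}|\ge2h$.

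The values of $\eta$ for which $A=b$ therefore form an empty set or an interval with endpoints $\eta_0$ and $\Lambda$. On that interval, and at $\eta_0$ by continuity, $\Psi(U_b)\ge\Psi(U_a)\ge\Psi(\mu_a)$ for every $a$. By (6), the event $E_{bjr}$ then forces
$$0\le(\eta-\eta_0)\frac h{dJ\Lambda}\le\Psi(U_b)-\Psi(\mu_{a^\star})\le6\beta_b.$$
If $\eta_0<\Lambda$, the density of $\eta$ on $(\eta_0,\Lambda)$ is at most $e^{-\eta_0}$, which is the conditional probability that $A=b$. The atom at $\Lambda$ has mass $e^{-\Lambda}$. Averaging over the other coefficients gives
$$\Pr(E_{bjr})\le e^{-\Lambda}+\frac{6dJ\Lambda\beta_b}{h}\Pr(A=b).$$

**Summation.** Rounding the largest coordinate difference to a dyadic scale shows that
$$\|U_A-\mu_{a^\star}\|_\infty\le2^{1-J}+\sum_{b,j,r}4\cdot2^{-r}\,\mathbf 1_{E_{bjr}}.$$
The expectation of the right side is at most $2/T+4Kde^{-\Lambda}+24d^2J^2\Lambda\,\mathbb E\beta_A$. To finish, use $4Kde^{-\Lambda}\le4/T$ and $\|U_A-\mu_A\|_\infty\le2\beta_A$. $\square$

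#### A.3.10 Proof of Theorem 7

All sums below are over $K<t\le T$. Apply Hoeffding's inequality to each arm, objective and sample count. Some $G_t$ fails with probability at most $2KdTe^{-2\Lambda}\le T^{-2}$. On every trajectory,
$$\sum_t\beta_{A_t}\le2\sum_a\sqrt{\Lambda N_a}\le2\sqrt{\Lambda KT}.$$
Lemma 12 gives $\mathbb ER_T^{\rm P}\le K+12\sqrt{\Lambda KT}+1\le20\sqrt{KT\log(dT)}$.

Let $\rho_t=\|\mu_{A_t}-\mu_{a_t^\star}\|_\infty$. By Lemma 12, the variables $(\rho_t-\kappa\beta_{A_t}-6/T)\mathbf 1_{G_t}$ have nonpositive conditional means. They are bounded in absolute value by $C\kappa\sqrt\Lambda$. Their sum is thus at most a martingale of $L^2$ norm at most $C\kappa\sqrt{\Lambda T}$. Consequently,
$$\Big\|\sum_t\rho_t\Big\|_{L^2}\le2\kappa\sqrt{\Lambda KT}+6+C\kappa\sqrt{\Lambda T}+1\le Cd^2\sqrt{KT}\log^{7/2}(dT).$$

For any welfare function, $|\sum_t\phi(\mu_{A_t})-\sum_t\phi(\mu_{a_t^\star})|\le\sum_t\rho_t$. The oracle choices $a_t^\star$ are independent, so their cumulative welfare has standard deviation at most $\sqrt T/2$. The first $K$ rounds contribute a constant. $\square$

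#### A.3.11 Proof of Theorem 1

For the lower bound in (a), take $m=\max\{2,\lfloor D^{1/3}\rfloor\}$. Then $m\le\min\{d,K/2\}$, $m^3\le2K$ and $\log m\ge\frac16\log D$. Condition (2) holds when $R\le\sqrt T/1600$, so Theorem 4 applies.

For the upper bound in (a), use Theorem 6 with $L=\lfloor gR/(1600K)\rfloor$. This choice is admissible when $C$ is large enough. The policy is $R$-efficient, and its variability on $\mathcal E_g$ is at most
$$C\Big(\frac{T\log D}{\sqrt{gR}}+\frac Rg\Big).$$
Since $gR\ge1$ and $R^2\le T$, we have $R/g=R^2/(gR)\le T/\sqrt{gR}$. The second term is therefore absorbed by the first.

Part (b) follows from Theorem 2. Part (c) follows from Proposition 5 and Theorem 7. $\square$
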